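# Frequent Directions with Logarithmic Extra Rank Competes with Every Offline Low-Rank Sketch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frequent Directions maintains a low-rank approximation to a sum of streamed matrices. Its guarantees for signed updates, such as the gradients of an online factorization machine, charge for updates that later cancel. We prove a guarantee that takes cancellation into account. On any stream of $T$ matrix updates, singular value shrinkage with rank $m\ge 32k\ln(40T)$ incurs at most three times the total truncation error of the best rank-$k$ sketch that knows the stream in advance. This holds in all unitarily invariant norms at once, with no assumption on spectral gaps or on how fast the low-rank part moves. The logarithm is necessary for deterministic rules that only shrink singular values: with updates of unrestricted rank, a constant ratio requires $m=\Omega(k\log T)$. As consequences, we obtain a regret bound for sketched factorization machines whose features stay near a moving subspace, and an error bound for low-rank integration of Lipschitz matrix differential equations that needs no tangent-space assumption.

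**CCS CONCEPTS**

• Theory of computation → Online algorithms; Sketching and sampling; • Computing methodologies → Linear algebra algorithms

**KEYWORDS**

Frequent Directions; Competitive Analysis; Factorization Machine; Dynamical Low-Rank Approximation

## 1 INTRODUCTION

Many algorithms store a large matrix by adding an update to a low-rank approximation and then truncating the result. Sketched online learners do this with gradients, and low-rank integrators do it with time steps. Each truncation changes the input to all later ones, so their combined effect is hard to control.

For positive semi-definite updates, Frequent Directions (FD) [8, 12] bounds the error by the spectral tail of the final sum. The gradients of a Factorization Machine (FM) [17] have both signs. Luo et al. [14] therefore introduced Generalized Frequent Directions (GFD), which sketches the positive and negative updates separately, and built the learner SFTRL on it. Their error is bounded by the tails of the two separate sums. These tails can grow linearly in time even when the matrix being learned always has rank one. What one wants is a sketch that is accurate whenever the *running sum* stays close to a low-rank path.

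In this paper we prove such a guarantee by competitive analysis. The benchmark is an offline sketch of rank $k$ that sees the future and pays for whatever it discards. The algorithm is the natural signed form of FD, known in matrix multiplication as co-occurring directions [16]. The algorithm is thus not new, and our contribution is its analysis.

- **Upper bound (Theorem 1).** With rank $m=O(k\varepsilon^{-1}\log(T/\varepsilon))$, the total truncation error is at most $2+4\varepsilon$ times the offline optimum, in every unitarily invariant norm. The spectral error is at most $(1+4\varepsilon)/m$ times the nuclear-norm optimum. At this rank, the latter bound implies the bounds of FD, GFD and co-occurring directions up to constants, and it can be arbitrarily smaller.
- **Online FM (Theorem 2).** Suppose the features lie in a $k$-dimensional subspace that moves along a path of length $\mathcal L$. For bounded gradients and comparators of bounded nuclear norm, a learner of rank $O(m)$ with $m\ge64k\ln(40T)$ and a tuned step size has regret $O(\sqrt{T(1+\mathcal L/m)})$. SFTRL can have regret $\Omega(T/m)$ on such data.
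- **Low-rank time stepping (Theorem 3).** For a Lipschitz recurrence, the truncated iteration is as accurate as the best rank-$k$ tracking of the exact solution, up to a Gronwall factor, when $m\ge32k\ln(40T)$.
- **Lower bound (Theorem 4).** For $m\ge k$ and $T\ge4^{5m/k}$, every deterministic shrinkage rule of rank $m$ has competitive ratio at least $T^{k/(5m)}/7$, on streams with updates of unrestricted rank. No fixed rank suffices for long streams.

The two bounds have a common source. A rank-$k$ change to a matrix can alter its polar factor by about $k$ in nuclear norm at *each scale* of its spectrum. We show that only $O(\log T)$ scales matter, and that an adversary can exploit that many.

Section 2 fixes notation and the benchmark, and Section 3 gives the algorithms. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses earlier work, and Section 7 concludes.

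## 2 PRELIMINARIES

### 2.1 Notations

Matrices are real, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values, padded with zeros. We write $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and
$$\|X\|_{(j)}=\sum_{i\le j}\sigma_i(X),\qquad \operatorname{tail}_k(X)=\sum_{i>k}\sigma_i(X).$$
If $X=U\Sigma V^\top$ is a condensed SVD, its polar factor is $\operatorname{sgn}X=UV^\top$.

The symbol $\|\cdot\|$ denotes an arbitrary unitarily invariant norm, and $\nu(j)$ is its value on a matrix with $j$ singular values equal to one and the rest zero. Such a norm is monotone in the singular values and satisfies $\|LXR\|\le\|L\|_2\|X\|\|R\|_2$. We also use the following standard facts [5].

- **(F1)** If $\operatorname{rank}(X-X')\le k$, then $\sigma_{i+k}(X)\le\sigma_i(X')$ for all $i$.
- **(F2)** If $\|W\|_2\le1$ and $\operatorname{rank}W\le j$, then $\langle W,X\rangle\le\|X\|_{(j)}$.
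- **(F3)** $\nu(m)\|X\|_{(m)}\le m\|X\|$, and $\nu(p)\le (p/m)\nu(m)$ for $p\ge m$.

### 2.2 Factorization Machine

We use the compact form of FM, in which a constant feature absorbs the bias and linear terms. In round $t$, the learner receives $a_t\in\mathbb R^d$, predicts $z_t=a_t^\top\Theta_ta_t$, and suffers a convex loss $\phi_t(z_t)$. For a subgradient $q_t$ of $\phi_t$ at $z_t$, put $\nabla_t=q_ta_ta_t^\top$. The regret is
$$\operatorname{Regret}_T(\Theta_*)=\sum_{t=1}^T\big(\phi_t(z_t)-\phi_t(a_t^\top\Theta_*a_t)\big)\le\sum_{t=1}^T\langle\nabla_t,\Theta_t-\Theta_*\rangle .$$

### 2.3 Low-Rank Tracking

A stream is a sequence $\Delta_1,\dots,\Delta_T\in\mathbb R^{d_1\times d_2}$ with running sums $G_t=\sum_{s\le t}\Delta_s$. A sketch of rank $m$ is a sequence $B_0=0,B_1,\dots,B_T$ of matrices of rank at most $m$. At time $t$ it discards
$$D_t=B_{t-1}+\Delta_t-B_t .$$
Its cost is $\sum_t\|D_t\|$. Since $G_T-B_T=\sum_tD_t$, the cost bounds the error. The offline optimum at rank $k\ge1$ is
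$$\mathrm{OPT}_k=\inf\Big\{\sum_{t=1}^T\|C_{t-1}+\Delta_t-C_t\|\ :\ C_0=0,\ \operatorname{rank}C_t\le k\Big\}.$$
Equivalently, $\mathrm{OPT}_k$ is the least total variation of the residual $G_t-C_t$. The motion of the low-rank part $C_t$ is free. We write $\mathrm{OPT}^*_k$ and $\mathrm{OPT}^{\rm sp}_k$ when the norm is nuclear or spectral.

## 3 METHODOLOGY

### 3.1 Signed Frequent Directions

For $Y=\sum_i\sigma_iu_iv_i^\top$, define
$$\mathcal T_m(Y)=\sum_{i\le m}(\sigma_i-\sigma_{m+1})u_iv_i^\top .$$
This map preserves symmetry. The discarded matrix $Y-\mathcal T_m(Y)$ has singular values $\min(\sigma_i,\sigma_{m+1})$. We assume $m<\min(d_1,d_2)$, since otherwise nothing is discarded.

**Algorithm 1** Signed Frequent Directions

```
1: Input: rank m. Set B_0 = 0.
2: for t = 1, ..., T do
3:     Y_t = B_{t-1} + Δ_t
4:     δ_t = σ_{m+1}(Y_t),   B_t = T_m(Y_t)
5: end for
```

Merging consecutive updates cannot increase $\mathrm{OPT}_k$. Rank-one updates can therefore be buffered in groups of $m$, as usual for FD. This gives $O(m(d_1+d_2))$ space and amortized time per update.

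The known spectral error bounds for FD [8], GFD [14] and co-occurring directions [13] are at least the three right-hand sides below, divided by the sketch size. The offline optimum is never larger than these quantities.

**PROPOSITION 1.**

*(a) If every $\Delta_t\succeq0$, then $\mathrm{OPT}^*_k=\operatorname{tail}_k(G_T)$.*

*(b) If $\Delta_t=s_tg_tg_t^\top$ and $G^\pm=\sum_{t:\pm s_t>0}|s_t|g_tg_t^\top$, then $\mathrm{OPT}^*_{2k}\le\operatorname{tail}_k(G^+)+\operatorname{tail}_k(G^-)$.*

*(c) For every stream, $\mathrm{OPT}^*_k\le\sum_t\|\Delta_t\|_*-\|G_T\|_{(k)}$.*

PROOF. (a) Let $V$ be a top-$k$ eigenspace of $G_T$. For $M\succeq0$, define the shorted matrix $M/V$ [2] by
$$x^\top(M/V)x=\min_{v\in V}(x+v)^\top M(x+v).$$
It is monotone in $M$. If $M=H^\top H$ and $\Pi$ projects onto $HV$, then $M-M/V=H^\top\Pi H$, which has rank at most $k$.

Take $C_t=G_t-G_t/V$. Its discards $G_t/V-G_{t-1}/V$ are positive semi-definite, so their nuclear norms sum to $\operatorname{tr}(G_T/V)=\operatorname{tail}_k(G_T)$. Conversely, every offline sketch pays at least $\|G_T-C_T\|_*\ge\operatorname{tail}_k(G_T)$.

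(b) Apply (a) to the two signs and subtract the resulting sketches.

(c) Lift $\Delta_t=U\Sigma V^\top$ to $\binom UV\Sigma\binom UV^{\!\top}\succeq0$. The lift has trace $2\|\Delta_t\|_*$ and upper right block $\Delta_t$. Let $M$ be the sum of the lifts, and let $(u_i,v_i)$ be the singular pairs of $G_T$. Positivity of $M$ on $\binom{u_i}{-v_i}$ shows that its quadratic form at $\binom{u_i}{v_i}/\sqrt2$ is at least $2\sigma_i(G_T)$. Hence
$$\operatorname{tail}_k(M)\le2\sum_t\|\Delta_t\|_*-2\|G_T\|_{(k)}.$$
Take the upper right blocks of the sketch from (a). An off-diagonal block of a positive semi-definite matrix has nuclear norm at most half the trace, which proves (c). □

The gap can be arbitrarily large. Insert and then delete each of $N$ orthogonal rank-one projectors in turn. Then $\mathrm{OPT}_1=0$, while the right-hand sides of (b) and (c) are $2(N-k)$ and $2N$ for $N\ge k$. Perturbing the running sums by any path of total variation $\omega$ raises $\mathrm{OPT}_1$ to at most $\omega$.

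### 3.2 Factorization Machine by Signed Sketching

Algorithm 2 applies the same truncation to the FM parameter. Without line 6, it is Follow-The-Regularized-Leader with the gradient sum replaced by its signed sketch.

**Algorithm 2** Online FM with a Signed Sketch

```
1: Input: step size η, radius R, rank m. Set Θ_1 = 0.
2: for t = 1, ..., T do
3:     Predict a_t' Θ_t a_t and set Y_t = Θ_t − η ∇_t
4:     if m divides t:  δ_t = σ_{m+1}(Y_t),  B_t = T_m(Y_t)
5:     else:            δ_t = 0,             B_t = Y_t
6:     Θ_{t+1} = B_t / max(1, ||B_t||_F / R)
7: end for
```

The parameter is stored as at most $2m$ signed outer products. Prediction and the update of the Frobenius norm take $O(md)$ time. Truncation takes $O(m^2d)$ time once every $m$ rounds. Space and amortized time per round are therefore $O(md)$, as for SFTRL.

## 4 THEORETICAL ANALYSIS

Our potential is the nuclear distance between the online and offline sketches. Shrinkage moves a matrix against its own polar factor. It reduces the distance from $B$ to $C$ if $\operatorname{sgn}B$ is close to $\operatorname{sgn}(B-C)$, so we first compare these two factors.

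**LEMMA 1.** *Let $A$ have rank $m\ge k$ and $\sigma_m(A)\ge\mu>0$, and let $\operatorname{rank}(A-A')\le k$. For all $0<a\le b$,*
$$\|\operatorname{sgn}A-\operatorname{sgn}A'\|_*\le3k+\frac4\pi\Big(\frac{ma}{\mu}+\frac{\|A'\|_*}{b}+k\ln\frac ba\Big).$$

PROOF. Put $r_s(X)=X(X^\top X+s^2I)^{-1}$. This matrix has the singular vectors of $X$ and singular values $\sigma/(\sigma^2+s^2)$. Thus $\|r_s(X)\|_2\le1/(2s)$ and
$$\operatorname{sgn}X=\frac2\pi\int_0^\infty r_s(X)\,ds .$$
We split the integral at $a$ and $b$.

*The range $[a,b]$.* Let $\mathcal H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Then $r_s(X)$ is the upper right block of $(\mathcal H(X)-\mathrm isI)^{-1}$. Since $\mathcal H(A)-\mathcal H(A')$ has rank at most $2k$, the resolvent identity shows that $r_s(A)-r_s(A')$ has rank at most $2k$. Its spectral norm is at most $1/s$, so its nuclear norm is at most $2k/s$. This range contributes at most $\frac{4k}\pi\ln\frac ba$.

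*The range $[0,a]$.* The integral for $X$ has nuclear norm $\frac2\pi\sum_{\sigma_i>0}\arctan(a/\sigma_i)$. For $A$ this is at most $2ma/(\pi\mu)$. By (F1), the first $m-k$ singular values of $A'$ are at least $\mu$, and at most $2k$ others are nonzero. So for $A'$ it is at most $2ma/(\pi\mu)+2k$.

*The range $[b,\infty)$.* The integral for $X$ has nuclear norm $\frac2\pi\sum_i\arctan(\sigma_i/b)$. For $A'$ this is at most $2\|A'\|_*/(\pi b)$. By (F1), for $A$ it is at most $k+2\|A'\|_*/(\pi b)$.

Adding the three contributions proves the lemma. □

From now on, assume
$$0<\varepsilon\le\frac14,\qquad m\ge\frac{8k}{\varepsilon}\ln\frac{10T}{\varepsilon}.\tag{1}$$
For $\varepsilon=1/4$ this reads $m\ge32k\ln(40T)$.

The next lemma is the main step. Apart from a factor $1-\varepsilon/T$, one truncation moves the sketch closer to *every* rank-$k$ matrix, by nearly $m$ times the threshold.

**LEMMA 2.** *Assume (1). For every $Y$ and every $C$ of rank at most $k$, with $\delta=\sigma_{m+1}(Y)$,*
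$$\Big(1-\frac\varepsilon T\Big)\|\mathcal T_m(Y)-C\|_*+(1-\varepsilon)m\delta\le\|Y-C\|_{(m+k)} .$$

PROOF. If $\delta=0$, then $\mathcal T_m(Y)=Y$ and $Y-C$ has rank at most $m+k$, so the claim holds. Let $\delta>0$. With the singular vectors of $Y$, put
$$\gamma=\varepsilon/8,\qquad S=\sum_{i\le m}u_iv_i^\top,\qquad A=\mathcal T_m(Y)+\gamma\delta S,\qquad A'=A-C .$$
Then $A$ has rank $m$, $\sigma_m(A)\ge\gamma\delta$ and $\operatorname{sgn}A=S$. Moreover,
$$\|Y-A\|_2\le\delta,\qquad\langle S,Y-A\rangle=(1-\gamma)m\delta .$$
The matrix $W=\operatorname{sgn}A'$ has rank at most $m+k$. By (F2),
$$\begin{aligned}\|Y-C\|_{(m+k)}&\ge\langle W,A'\rangle+\langle W,Y-A\rangle\\&\ge\|A'\|_*+(1-\gamma)m\delta-\delta\|W-S\|_* .\end{aligned}\tag{2}$$
Apply Lemma 1 with $\mu=\gamma\delta$, $a=\gamma^2\delta$ and $b=2T\delta/\varepsilon$. Since $b/a=128T/\varepsilon^3$,
$$\delta\|W-S\|_*\le\frac\varepsilon T\|A'\|_*+\frac4\pi\gamma m\delta+k\delta\Big(3+\frac4\pi\ln\frac{128T}{\varepsilon^3}\Big).$$
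We have $3+\frac4\pi\ln128<4\ln10$ and $12/\pi<4$. So the last term is at most $4k\delta\ln(10T/\varepsilon)$, which is at most $\varepsilon m\delta/2$ by (1). Also,
$$\|A'\|_*\ge\|\mathcal T_m(Y)-C\|_*-\gamma m\delta .$$
Substitute these bounds into (2). The coefficient of $m\delta$ is at least $1-(2+4/\pi)\gamma-\varepsilon/2\ge1-\varepsilon$. □

We will sum this inequality over time. Put $\lambda=1-\varepsilon/T$, and suppose that nonnegative numbers satisfy $\Phi_0=0$ and
$$\lambda\Phi_t+(1-\varepsilon)m\delta_t\le\Phi_{t-1}+n_t\qquad(1\le t\le T).\tag{3}$$
Multiply by $\lambda^{t-1}$ and add. The potentials telescope, and $\lambda^{T}\ge1-\varepsilon$ gives
$$(1-\varepsilon)^2m\sum_t\delta_t\le\sum_tn_t .\tag{4}$$

**THEOREM 1.** *Assume (1). For every stream of $T$ updates and every unitarily invariant norm, Algorithm 1 satisfies*
$$\|G_T-B_T\|\le\sum_{t=1}^T\|D_t\|\le(2+4\varepsilon)\,\mathrm{OPT}_k .\tag{5}$$
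*In addition,*
$$\|G_T-B_T\|_2\le\sum_{t=1}^T\delta_t\le\frac{1+4\varepsilon}{m}\,\mathrm{OPT}^*_k .\tag{6}$$

PROOF. Fix an offline sketch $(C_t)$ of rank $k$, with discards $N_t=C_{t-1}+\Delta_t-C_t$. Put $\Phi_t=\|B_t-C_t\|_*$. Since
$$Y_t-C_t=(B_{t-1}-C_{t-1})+N_t,$$
Lemma 2 gives (3) with $n_t=\|N_t\|_{(m+k)}\le(1+k/m)\|N_t\|_{(m)}$. By (4),
$$\sum_t\delta_t\le\frac{1+k/m}{(1-\varepsilon)^2m}\sum_t\|N_t\|_{(m)} .\tag{7}$$
Condition (1) implies $k/m\le\varepsilon/29$, and $(1-\varepsilon)^{-2}\le1+28\varepsilon/9$ for $\varepsilon\le1/4$. Therefore
$$\frac{(1+k/m)(1+2k/m)}{(1-\varepsilon)^2}\le1+4\varepsilon .\tag{8}$$
As $\|D_t\|_2=\delta_t$ and $\|N_t\|_{(m)}\le\|N_t\|_*$, this proves (6).

For (5), observe that $Y_t-N_t=B_{t-1}-C_{t-1}+C_t$ has rank at most $m+2k$. By (F1),
$$\sigma_{m+2k+i}(D_t)\le\sigma_{m+2k+i}(Y_t)\le\sigma_i(N_t).$$
Split the SVD of $D_t$ after its first $m+2k$ terms. By (F3),
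$$\|D_t\|\le(1+2k/m)\,\nu(m)\,\delta_t+\|N_t\| .$$
Sum over $t$, and apply (7), (8) and $\nu(m)\|N_t\|_{(m)}\le m\|N_t\|$. This yields $\sum_t\|D_t\|\le(2+4\varepsilon)\sum_t\|N_t\|$. Take the infimum over $(C_t)$. □

The theorem applies to every prefix of the stream. It also applies when updates depend on earlier sketches, with $\mathrm{OPT}_k$ evaluated on the realized stream.

**Remark.** The logarithm is not needed when $Y\succeq0$ and $C$ is symmetric. In that case $S$ projects onto the range of $A$, and $A'$ has at most $k$ negative eigenvalues. The ranges of $A$ and $A'$ share the subspace $A(\ker C)$, of dimension at least $m-k$. Hence $\|W-S\|_*\le k+2k+2k$. Letting $\gamma\to0$ in (2) gives
$$\|\mathcal T_m(Y)-C\|_*+(m-5k)\delta\le\|Y-C\|_{(m+k)}.$$

We turn to online FM. The following bound allows the feature subspace to move. Its projectors occur only in the analysis.

**THEOREM 2.** *Let $m\ge64k\ln(40T)$. Let $P_1,\dots,P_T$ be any orthogonal projectors of rank at most $k$, and put*
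$$\mathcal L=\sum_{t=2}^T\|P_t-P_{t-1}\|_F,\qquad\mathcal E=\sum_{t=1}^T|q_t|\,\|(I-P_t)a_t\|_2^2 .$$
*For all convex losses and every $\Theta_*$ with $\|\Theta_*\|_F\le R$, Algorithm 2 satisfies*
$$\operatorname{Regret}_T(\Theta_*)\le\frac{\|\Theta_*\|_F^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|\nabla_t\|_F^2+\frac{2\|\Theta_*\|_*}{m}\Big(\frac{2R\mathcal L}{\eta}+\mathcal E\Big).$$

PROOF. Put $D_t=Y_t-B_t$, so that $\langle D_t,B_t\rangle\ge0$ and $\|D_t\|_2=\delta_t$. Line 6 is a projection onto a ball containing $\Theta_*$. Hence
$$\begin{aligned}\|\Theta_{t+1}-\Theta_*\|_F^2&\le\|B_t-\Theta_*\|_F^2\\&=\|Y_t-\Theta_*\|_F^2-2\langle D_t,B_t-\Theta_*\rangle-\|D_t\|_F^2\\&\le\|\Theta_t-\eta\nabla_t-\Theta_*\|_F^2+2\delta_t\|\Theta_*\|_* .\end{aligned}$$
Expanding and telescoping, as for online gradient descent [24], gives
$$\operatorname{Regret}_T(\Theta_*)\le\frac{\|\Theta_*\|_F^2}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|_F^2+\frac{\|\Theta_*\|_*}{\eta}\sum_t\delta_t .\tag{9}$$

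Let $Q_t=I-P_t$, $\Phi_t=\|Q_tB_tQ_t\|_*$ and $\Phi_0=0$. The matrix $C=Y_t-Q_tY_tQ_t$ has rank at most $2k$ and satisfies $Q_tCQ_t=0$. Thus $\Phi_t\le\|B_t-C\|_*$. In a truncation round, Lemma 2 with rank $2k$ and $\varepsilon=1/4$ gives
$$\lambda\Phi_t+\tfrac34m\delta_t\le\|Q_tY_tQ_t\|_*\le\|Q_t\Theta_tQ_t\|_*+\eta|q_t|\,\|Q_ta_t\|_2^2 .$$
In the other rounds this holds because $B_t=Y_t$ and $\delta_t=0$.

For $t\ge2$, the matrix $\Theta_t$ is $B_{t-1}$ times a scalar in $[0,1]$, and $\|\Theta_t\|_F\le R$. Using $\|XZ\|_*\le\|X\|_F\|Z\|_F$, we obtain
$$\|Q_t\Theta_tQ_t\|_*\le\Phi_{t-1}+2R\|P_t-P_{t-1}\|_F .$$
For $t=1$ the left side is zero. So (3) holds, and (4) gives $\sum_t\delta_t\le\frac{16}{9m}(2R\mathcal L+\eta\mathcal E)$. Substitute this into (9). □

Suppose $R=1$, $\|\Theta_*\|_*\le1$ and $\|\nabla_t\|_F\le1$. The choice $\eta=\sqrt{(1+\mathcal L/m)/T}$ gives regret
$$O\big(\sqrt{T(1+\mathcal L/m)}+\mathcal E/m\big).$$
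Without knowledge of $\mathcal L$, the choice $\eta=1/\sqrt T$ gives $O(\sqrt T(1+\mathcal L/m)+\mathcal E/m)$. Constant projectors give a spectral-tail term of the kind found in [14]. Moving projectors allow $\mathcal E=0$ even when the features span the whole space.

The next theorem treats updates that are computed from the sketch. It compares the result with the *untruncated* trajectory.

**THEOREM 3.** *Let $m\ge32k\ln(40T)$, and fix a unitarily invariant norm. Suppose that*
$$A_0=0,\qquad A_t=A_{t-1}+F_t(A_{t-1})+Z_t,$$
*where each $F_t$ is $L_t$-Lipschitz in that norm. Put $B_0=0$ and $B_t=\mathcal T_m(B_{t-1}+F_t(B_{t-1}))$. Then*
$$\|A_T-B_T\|\le\Big(3\,\mathrm{OPT}_k+4\sum_t\|Z_t\|\Big)\exp\Big(4\sum_tL_t\Big),$$
*where $\mathrm{OPT}_k$ refers to the exact increments $A_t-A_{t-1}$.*

PROOF. Let $e_t=\|A_t-B_t\|$. The update $F_s(B_{s-1})$ differs from $A_s-A_{s-1}$ by at most $p_s=L_se_{s-1}+\|Z_s\|$. Thus the first $t$ computed updates have offline optimum at most $\mathrm{OPT}_k+\sum_{s\le t}p_s$, and their sum is within $\sum_{s\le t}p_s$ of $A_t$. Theorem 1 with $\varepsilon=1/4$ gives
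$$e_t\le3\,\mathrm{OPT}_k+4\sum_{s\le t}\big(L_se_{s-1}+\|Z_s\|\big).$$
The discrete Gronwall inequality finishes the proof. □

For example, let $\dot A=F(A)$ on $[0,\tau]$, with $F$ being $L$-Lipschitz and $A$ twice continuously differentiable. Suppose $A=X+E$, where $X$ has rank at most $k$ and $E$ is absolutely continuous. Let $F_1$ load the initial value, and let the later steps be Euler steps of size $h$. At rank $m=O(k\log(2+\tau/h))$, the error is at most
$$e^{4L\tau}\Big(3\|E(0)\|+3\int_0^\tau\|\dot E\|+2h\tau\max\|\ddot A\|\Big).$$
The small singular values of $X$ do not enter this bound.

## 5 LOWER BOUNDS

### 5.1 The Logarithm Is Necessary for Shrinkage

A *shrinkage rule of rank $m$* replaces $Y_t=\sum_i\sigma_iu_iv_i^\top$ by $B_t=\sum_i\psi_iu_iv_i^\top$, where $0\le\psi_i\le\sigma_i$ and at most $m$ of the $\psi_i$ are nonzero. The $\psi_i$ may be any deterministic function of the history. The rule is *memoryless* if they depend only on the singular values of $Y_t$. Algorithm 1, the truncated SVD and the partial shrinkage rules of [7] are all memoryless.

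Our adversary undoes each shrinkage, up to a rotation, with an update that lies almost entirely in a fixed $k$-dimensional column space.

Fix $0<\theta\le1/4$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with positive entries. A *chain* is a sequence of indices $c=(c_0,c_1,\dots)$ with $\sigma_{c_{p+1}}\le\theta^2\sigma_{c_p}$. Given a partition of $\{1,\dots,n\}$ into chains, put $w_c=\sum_p\theta^pe_{c_p}$. Let $P$ project onto the orthogonal complement of the vectors $w_c$.

**LEMMA 3.** *For every diagonal $D$ with $0\preceq D\preceq\Sigma$, there is an orthogonal matrix $O$ such that*
$$\|P(\Sigma O-\Sigma+D)\|\le5\theta\|D\|$$
*in every unitarily invariant norm. If $\{j\}$ is a chain, then $e_j^\top O=e_j^\top$.*

PROOF. Define the shift $J$ by $Je_{c_p}=e_{c_{p-1}}$ and $Je_{c_0}=0$. Put $\beta=\theta/(1-\theta)$ and
$$H=\sum_{p\ge1}\theta^{-p}J^pD,\qquad L=\sum_{p\ge1}\theta^{p}(J^\top)^pD .$$
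Both sums are finite, and $\|L\|\le\beta\|D\|$. Column $c_q$ of $H+D+L$ equals $D_{c_qc_q}\theta^{-q}w_c$. Hence $P(H+D+L)=0$.

Let $K_0=\Sigma^{-1}H$. Its $p$-th summand has at most one nonzero entry in each row and column, namely
$$\theta^{-p}D_{c_qc_q}/\sigma_{c_{q-p}}\le\theta^p .$$
Thus $\|K_0\|_2\le\beta$. Likewise, the entry in row $c_q$ of the $p$-th summand of $\Sigma K_0^\top$ is
$$\theta^{-p}D_{c_qc_q}\sigma_{c_q}/\sigma_{c_{q-p}}\le\theta^pD_{c_qc_q}.$$
That summand is $D$ times a matrix of spectral norm at most $\theta^p$. Thus $\|\Sigma K_0^\top\|\le\beta\|D\|$.

The matrix $K=K_0-K_0^\top$ is skew-symmetric, with $\|K\|_2\le2\beta$. Since $\Sigma K=H-\Sigma K_0^\top$,
$$\|P(\Sigma K+D)\|=\|P(L+\Sigma K_0^\top)\|\le2\beta\|D\|.$$
It follows that $\|P\Sigma K\|\le(1+2\beta)\|D\|$.

Set $O=e^K$. Then $O-I-K=KM$, where $M=\int_0^1(e^{sK}-I)\,ds$ satisfies $\|M\|_2\le\|K\|_2/2\le\beta$. Therefore
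$$\|P(\Sigma O-\Sigma+D)\|\le\big(2\beta+\beta(1+2\beta)\big)\|D\|\le5\theta\|D\| .$$
If $\{j\}$ is a chain, row $j$ of $K$ is zero, which gives the last claim. □

**THEOREM 4.** *Let $m\ge k$, $d_1,d_2\ge m+k$ and $T\ge4^{5m/k}$. Put $\rho=T^{k/(5m)}/7$.*

*(a) For every shrinkage rule of rank $m$, there is a stream of $T$ updates on which the cost is positive and at least $\rho\,\mathrm{OPT}_k$, in every unitarily invariant norm.*

*(b) If $k\ge2$ and the rule is memoryless, there is a stream on which the final error $\|G_T-B_T\|_2$ is positive and at least $\rho\,\mathrm{OPT}^{\rm sp}_k$.*

*The updates in these streams have rank up to $m+k$.*

PROOF. Put $\theta=T^{-k/(5m)}\le1/4$. We work in an $n\times n$ corner of the matrix, with distinct $\sigma_j$ partitioned into at most $k$ chains.

We arrange that $Y_t=\Sigma Q_t$ with $Q_t$ orthogonal, starting from $\Delta_1=\Sigma$ and $Q_1=I$. As the singular values are distinct, the rule outputs $B_t=(\Sigma-D^{(t)})Q_t$ for a diagonal $D^{(t)}$ with $0\preceq D^{(t)}\preceq\Sigma$. Take $O_t$ from Lemma 3, and set
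$$Q_{t+1}=O_tQ_t,\qquad\Delta_{t+1}=(\Sigma O_t-\Sigma+D^{(t)})Q_t .$$
Then $Y_{t+1}=\Sigma Q_{t+1}$, as required. The offline sketch $C_t=(I-P)G_t$ has rank at most $k$ and discards $P\Delta_t$. Thus
$$\mathrm{OPT}_k\le\|\Sigma\|+5\theta\sum_{t=1}^T\|D^{(t)}\| .\tag{10}$$

(a) Take $n=m+k$ and $\sigma_j=\theta^{2(j-1)/k}$, with the residue classes modulo $k$ as chains. Grouping the diagonal into blocks of $k$ gives $\|\Sigma\|\le\nu(k)/(1-\theta^2)$.

The rule erases at least $k$ singular values in each round. Its cost $\Gamma=\sum_t\|D^{(t)}\|$ therefore satisfies
$$\Gamma\ge T\sigma_n\nu(k)\ge\theta^{-5m/k}\,\theta^{2m/k+2}\,\nu(k)\ge\nu(k)/\theta .$$
By (10), $\mathrm{OPT}_k\le(16/15+5)\theta\Gamma\le7\theta\Gamma$.

(b) Take $n=m+1$ and $\sigma_j=\theta^{2(j-1)/(k-1)}$. The rule sees the same singular values in every round, so $D^{(t)}=D$ is constant. Let $D_{jj}=\delta$ be its largest entry. Then $\delta\ge\sigma_n\ge\theta^{4m/k}$, so $T\delta\ge1/\theta$.

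Use the residue classes modulo $k-1$ as chains, but remove $j$ from its class and make $\{j\}$ a separate chain. Then $e_j^\top Q_t=e_j^\top$ for all $t$. Row $j$ of $G_T-B_T=\sum_tDQ_t$ is therefore $T\delta e_j^\top$, and the spectral error is at least $T\delta$. By (10), $\mathrm{OPT}^{\rm sp}_k\le1+5\theta T\delta\le6\theta T\delta$. □

Consequently, a shrinkage rule of rank $m\ge k$ that is $c$-competitive in dimension at least $m+k$, with $c\ge1$, must satisfy
$$m\ge\frac{k\ln T}{5\ln(7c)} .$$
This matches Theorem 1 up to a constant factor.

Part (b) also transfers to symmetric indefinite streams, with offline rank $2k$, for rules that treat equal singular values equally. It suffices to replace each $\Delta_t$ by $\mathcal H(\Delta_t)$.

### 5.2 Separate Sketches Can Have Linear Regret

The improvement in Theorem 2 is not just a sharper analysis of SFTRL. Consider SFTRL with sketch size $m$, so that each of its two sketches retains $m-1$ directions. Use unit feature vectors without a constant coordinate, and let $T=(2m-1)n$.

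For each $i<m$, present $e_i$ for $2n$ rounds, alternating the losses $z$ and $-z$. The learner's total loss is nonnegative, and both sketches end up representing $n\sum_{i<m}e_ie_i^\top$.

Now present $e_m$ for $n$ rounds with loss $-z$. In each round the negative sketch subtracts one from every eigenvalue, which erases $e_m$. The learner predicts zero throughout. Its regret against $e_me_m^\top$ is at least $T/(2m-1)$, for every step size.

On this sequence $k=1$, $\mathcal E=0$ and $\mathcal L=\sqrt2(m-1)$. If $m\ge64\ln(40T)$, Algorithm 2 with $R=1$ and $\eta=1/\sqrt T$ has regret $O(\sqrt T)$ against every comparator of nuclear norm at most one.

## 6 RELATED WORK

FD [8, 12] extends the frequency counter of Misra and Gries [15]. Its closest relatives for indefinite or rectangular sums are GFD [14] and co-occurring directions [16], the latter with the sharper analysis of Luo et al. [13]. Those bounds need only $m>k$, but they charge for cancelling updates (Proposition 1).

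Comparing a larger online memory with a smaller offline one follows Sleator and Tarjan [19]. Uniform shrinkage resembles the Landlord caching rule of Young [23]. We are not aware of an earlier competitive analysis of matrix truncation. Woodruff and Zhou [22] study a different online cost, the movement of an approximately optimal subspace.

Random linear sketches [6, 20] handle arbitrary cancellation, and their error depends only on the final sum. For streams fixed in advance, that is a stronger error guarantee than ours. Their analysis requires the updates to be independent of the sketching matrices, and adaptivity can break linear sketches [9]. In Theorems 2 and 3, the updates depend on the sketch.

Dynamical low-rank approximation was introduced by Koch and Lubich [11]. The error bounds of Kieri, Lubich and Walach [10] are robust to small singular values, but assume that the vector field is nearly tangent at low-rank matrices near the solution. That assumption is a real restriction: a rank-one tangent flow started at $\epsilon e_2e_2^\top$ never responds to the velocity $e_1e_1^\top$. Step-truncation methods [18] control the error by adapting the rank to a tolerance. Bachmayr, Dolbeault and Sachsenmaier [3] obtain quasi-optimal ranks by iterating soft thresholding within time steps. Theorem 3 uses one truncation per step at a prescribed rank.

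The logarithmic sensitivity in Lemma 1 is familiar from Anderson's orthogonality catastrophe [1] and from low-rank updates of the matrix sign function [4]. The resolvent argument is standard. The geometric spectra in Section 5.1 were suggested by Wilson's logarithmic discretization [21]. To our knowledge, their use in Lemmas 2 and 3 to analyze repeated truncation is new.

## 7 CONCLUSION

Singular value shrinkage with rank $O(k\log T)$ competes with every offline rank-$k$ sketch, in every unitarily invariant norm. For updates of unrestricted rank, no deterministic shrinkage rule achieves a constant ratio with asymptotically smaller rank. The same analysis gives guarantees for online factorization machines with drifting features and for low-rank time stepping with Lipschitz updates. We have not settled whether an online algorithm that may also change the singular vectors can achieve a constant ratio with rank $O(k)$.

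## REFERENCES

[1] P. W. Anderson. 1967. Infrared catastrophe in Fermi gases with local scattering potentials. *Phys. Rev. Lett.* 18.

[2] W. N. Anderson and G. E. Trapp. 1975. Shorted operators II. *SIAM J. Appl. Math.* 28.

[3] M. Bachmayr, M. Dolbeault, and P. Sachsenmaier. 2025. Iterative thresholding low-rank time integration. arXiv preprint.

[4] B. Beckermann, A. Cortinovis, D. Kressner, and M. Schweitzer. 2021. Low-rank updates of matrix functions II: Rational Krylov methods. *SIAM J. Numer. Anal.* 59.

[5] R. Bhatia. 1997. *Matrix Analysis*. Springer.

[6] K. L. Clarkson and D. P. Woodruff. 2009. Numerical linear algebra in the streaming model. In *STOC*.

[7] A. Desai, M. Ghashami, and J. M. Phillips. 2016. Improved practical matrix sketching with guarantees. *IEEE Trans. Knowl. Data Eng.* 28.

[8] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. 2016. Frequent directions: Simple and deterministic matrix sketching. *SIAM J. Comput.* 45.

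[9] M. Hardt and D. P. Woodruff. 2013. How robust are linear sketches to adaptive inputs? In *STOC*.

[10] E. Kieri, C. Lubich, and H. Walach. 2016. Discretized dynamical low-rank approximation in the presence of small singular values. *SIAM J. Numer. Anal.* 54.

[11] O. Koch and C. Lubich. 2007. Dynamical low-rank approximation. *SIAM J. Matrix Anal. Appl.* 29.

[12] E. Liberty. 2013. Simple and deterministic matrix sketching. In *KDD*.

[13] L. Luo, C. Chen, G. Xie, and H. Ye. 2021. Revisiting co-occurring directions: Sharper analysis and efficient algorithm for sparse matrices. In *AAAI*.

[14] L. Luo, W. Zhang, Z. Zhang, W. Zhu, T. Zhang, and J. Pei. 2018. Sketched Follow-The-Regularized-Leader for online factorization machine. In *KDD*.

[15] J. Misra and D. Gries. 1982. Finding repeated elements. *Sci. Comput. Program.* 2.

[16] Y. Mroueh, E. Marcheret, and V. Goel. 2017. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*.

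[17] S. Rendle. 2010. Factorization machines. In *ICDM*.

[18] A. Rodgers, A. Dektor, and D. Venturi. 2022. Adaptive integration of nonlinear evolution equations on tensor manifolds. *J. Sci. Comput.* 92.

[19] D. D. Sleator and R. E. Tarjan. 1985. Amortized efficiency of list update and paging rules. *Commun. ACM* 28.

[20] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. 2017. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38.

[21] K. G. Wilson. 1975. The renormalization group: Critical phenomena and the Kondo problem. *Rev. Mod. Phys.* 47.

[22] D. P. Woodruff and S. Zhou. 2026. Consistent low-rank approximation. arXiv:2603.02148.

[23] N. E. Young. 2002. On-line file caching. *Algorithmica* 33.

[24] M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
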